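# Approachability with Discounting: One Strategy and One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmona and Sabourian (2021) proved that, with finitely many actions and signals, Blackwell's condition on a closed convex set is equivalent to approachability and to each of three discounted notions. We give a short proof of this equivalence. All four notions follow from one tail inequality for one strategy, which does not depend on the discount factor, the horizon or the opponent's strategy. The only game-theoretic result used is the minmax theorem for matrices. Neither Blackwell's theorem nor a martingale concentration theorem is assumed.

*Journal of Economic Literature* Classification Numbers: C72; C73

Keywords: Approachability; Discounting; Repeated Games.

## 1 Introduction

Blackwell (1956) characterized the closed convex sets towards which a player can drive the arithmetic average of vector payoffs, whatever the opponent does. Carmona and Sabourian (2021) introduced three counterparts of this property for discounted averages: approachability with discounting, $(\delta,t)$-approachability and securability. Their main result, Theorem 2 of their paper, states that with finitely many actions and signals Blackwell's condition characterizes each of these for closed convex sets.

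Their proof takes Blackwell's theorem as given. It obtains securability from a concentration theorem of McDiarmid (1998), using a strategy that depends on the opponent's. It then removes this dependence by applying a minmax theorem and Kuhn's theorem to two auxiliary games, one of which has infinite strategy spaces.

A shorter route can be assembled from earlier work. Blackwell's strategy gives approachability, through a second-moment recursion and a maximal inequality. Running that recursion with discounted weights, as in Perchet (2014, Section 1.3), gives a strategy for each discount factor. Securability asks for an exponential bound, which is supplied by a third strategy and a martingale inequality such as Azuma's (1967).[^1]

In this paper we prove the whole equivalence with one strategy and one induction. The induction is about as long as the textbook proof of Azuma's inequality alone, and it also does the work of the second-moment recursions and the maximal inequality. The conclusion is somewhat stronger than the original one, since the same strategy serves for every discount factor, horizon and opponent.

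The proof has three ingredients. First, player 1 pairs each signal with a point of the target set, and plays so that the next error has a nonpositive expected inner product with the accumulated error. Second, this sign condition is enough to bound the expected hyperbolic cosine of the length of the accumulated error, although that error need not be a martingale. Third, a discounted average is a convex combination of arithmetic averages, so the bound carries over to it. The last two steps use the same fact, the convexity of $u\mapsto\cosh\sqrt u$. The converse implications need only Jensen's inequality.

Each ingredient has a precedent. The strategy is the response-based variant of Blackwell's due to Bernstein and Shimkin (2013), run on realized signals. Pinelis (1994, Section 3) uses the hyperbolic cosine of a norm to bound vector martingales, and replacing a convex function by a chord is Hoeffding's (1963) device. The passage from arithmetic to discounted averages is Abel summation.[^2] Our contribution is to combine these into a single estimate, Lemma 1 below, that covers all four notions.

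[^1]: See Perchet (2014, Corollary 1.1) for the recursion and the maximal inequality. Corollary 1.5 there states an exponential bound for arithmetic averages, derived from a separate concentration lemma. Flesch, Laraki, and Perchet (2018) study expected payoffs under general weights.

[^2]: This is standard in Tauberian arguments; see, e.g., Lehrer and Sorin (1992). Cripps and Thomas (2003, Result 2) obtain discounted punishments from approachability. Yang, Yang, and Zhang (2026) use a similar decomposition to bound regret for all discount factors at once.

## 2 Approachability with discounting

The setting and definitions are those of Carmona and Sabourian (2021). Players 1 and 2 have finite action sets $A_1$ and $A_2$, with sets of mixed actions $P=\Delta(A_1)$ and $Q=\Delta(A_2)$. In each period, the chosen pair $(i,j)$ generates a public signal in a finite set $X\subseteq\mathbb R^N$, according to a distribution with mean $\bar m(i,j)$. Write
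$$\bar m(p,q)=\sum_{i,j}p_iq_j\,\bar m(i,j)\qquad\text{and}\qquad T(q)=\{\bar m(p,q):p\in P\}.$$
Each $T(q)$ is a compact convex subset of $\operatorname{co}(X)$.

Strategies $f\in F_1$ and $g\in F_2$ map finite sequences of signals into $P$ and $Q$ respectively. A pair $(f,g)$ induces a probability $\mathbb P_{f,g}$ on sequences $(x_1,x_2,\dots)$. We write $\mathbb E$ for the corresponding expectation. With $h_n=(x_1,\dots,x_n)$,
$$\mathbb E[x_{n+1}\mid h_n]=\bar m(f(h_n),g(h_n)).\tag{1}$$

Fix any norm $\|\cdot\|$ on $\mathbb R^N$. Given a target $S\subseteq\mathbb R^N$, let $\rho(x)=\inf_{y\in S}\|x-y\|$. If $S$ is nonempty and convex, then $\rho$ is convex and 1-Lipschitz. For $\delta\in(0,1)$ and $t\in\mathbb N$, put
$$\bar x_t=\frac1t\sum_{k=1}^t x_k,\qquad \bar x_{\delta,t}=\frac{1-\delta}{1-\delta^t}\sum_{k=1}^t\delta^{k-1}x_k,\qquad b(\delta,t)=\frac{1-\delta}{1+\delta}\cdot\frac{1+\delta^t}{1-\delta^t}.$$
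The second formula also defines $\bar x_{\delta,\infty}$, with $\delta^\infty=0$.

**Definition 1 (Approachability)** $S$ is *approachable* if some $f\in F_1$ has the following property. For each $\varepsilon>0$ there is $T\in\mathbb N$ such that, for all $g\in F_2$,
$$\mathbb P_{f,g}\big(\rho(\bar x_t)\ge\varepsilon\text{ for some }t\ge T\big)<\varepsilon.$$

**Definition 2 (Approachability with discounting)** $S$ is *approachable with discounting* if some family $(f_\delta)_{\delta\in(0,1)}$ in $F_1$ has the following property. For each $\varepsilon>0$ there is $\delta^*\in(0,1)$, and for each $\delta\in[\delta^*,1)$ there is $T\in\mathbb N$, such that, for all $g\in F_2$,
$$\mathbb P_{f_\delta,g}\big(\rho(\bar x_{\delta,t})\ge\varepsilon\text{ for some }t\in\{T,\dots,\infty\}\big)<\varepsilon.$$

**Definition 3 ($(\delta,t)$-approachability)** $S$ is *$(\delta,t)$-approachable* if some $f\in F_1$ satisfies, for all $\varepsilon>0$ and $g\in F_2$,
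$$\mathbb P_{f,g}\big(\rho(\bar x_{\delta,t})\ge\varepsilon\big)<\Big(\frac M\varepsilon-\varepsilon\Big)c\,e^{-d\varepsilon^4/b(\delta,t)}+\varepsilon.$$
Here the constants $c,d,M>0$ may depend only on $X$ and $S$.

**Definition 4 (Securability)** $S$ is *securable* if there are $c,d>0$ with the following property. For each $g\in F_2$, some $f\in F_1$ satisfies, for all $\varepsilon>0$, $\delta\in(0,1)$ and $t\in\mathbb N$,
$$\mathbb P_{f,g}\big(\rho(\bar x_{\delta,t})\ge\varepsilon\big)<c\,e^{-d\varepsilon^2/b(\delta,t)}.$$

Apart from its last sentence, the next statement is Theorem 2 of Carmona and Sabourian (2021). The equivalence of its first two conditions is Blackwell's.

**Theorem 1** *For a closed convex set $S\subseteq\mathbb R^N$, the following conditions are equivalent:*

1. *$S\cap T(q)\ne\emptyset$ for all $q\in Q$.*
2. *$S$ is approachable.*
3. *$S$ is approachable with discounting.*
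4. *$S$ is $(\delta,t)$-approachable for all $\delta\in(0,1)$ and $t\in\mathbb N$.*
5. *$S$ is securable.*

*When they hold, a single strategy $f^*$, independent of $\delta$, $t$ and $g$, meets the requirements of Definitions 1–4.*

To treat all the averages together, call $w=(w_1,w_2,\dots)$ a *weight sequence* if $w_1\ge w_2\ge\dots\ge0$ and $\sum_kw_k=1$, and let $\bar x(w)=\sum_kw_kx_k$. The average $\bar x_t$ has this form with $w_1=1/t$. So does $\bar x_{\delta,t}$, for $t$ finite or infinite, with $w_1=(1-\delta)/(1-\delta^t)$.

Let $\langle\cdot,\cdot\rangle$ be a positive multiple of the standard inner product, scaled so that $\operatorname{co}(X)$ has diameter at most 1 in the associated norm $|\cdot|$. Fix $D>0$ such that $\|x\|\le D|x|$ for all $x\in\mathbb R^N$. This constant depends only on $X$ and the given norm. If that norm is Euclidean and $X$ has at least two points, one can take $D$ to be the diameter of $X$.

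**Lemma 1** *Let $S$ be convex, with $S\cap T(q)\neq\emptyset$ for all $q\in Q$. Then there is $f^*\in F_1$ such that, for all $g\in F_2$, all weight sequences $w$ and all $\varepsilon>0$,*
$$\mathbb P_{f^*,g}\big(\rho(\bar x(w))\ge\varepsilon\big)<2\exp\Big(-\frac{\varepsilon^2}{2D^2w_1}\Big).$$

Thus the weights enter the bound only through the largest of them, and player 1 does not need to know them.

The lemma relies on the convexity of $S$. Theorem 1 of Carmona and Sabourian (2021), which derives conditions 3 and 4 from condition 5 for arbitrary sets, is not used here, and we do not reprove it for nonconvex sets.

## A Appendix

### A.1 Proof of Lemma 1

We use two facts. The first is von Neumann's (1928) minmax theorem: for every bilinear $u:P\times Q\to\mathbb R$, there are $p^*\in P$ and $q^*\in Q$ with $u(p^*,q)\le u(p,q^*)$ for all $p\in P$ and $q\in Q$.

The second is that $\cosh\sqrt u=\sum_{k\ge0}u^k/(2k)!$ is increasing and convex on $[0,\infty)$, since its coefficients are positive. Hence, for real numbers $\lambda,v,v_1,v_2,\dots$ and nonnegative $\alpha_k$ with sum 1,
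$$v^2\le\sum_k\alpha_kv_k^2\quad\Longrightarrow\quad\cosh(\lambda v)\le\sum_k\alpha_k\cosh(\lambda v_k).\tag{2}$$

(I) *The strategy.*

For each $z\in\mathbb R^N$, let $(p_z,q_z)$ be given by the minmax theorem for $u(p,q)=\langle z,\bar m(p,q)\rangle$, and choose $y_z\in S\cap T(q_z)$. Since $y_z=\bar m(p,q_z)$ for some $p\in P$,
$$\langle z,\bar m(p_z,q)-y_z\rangle\le0\qquad\text{for all }q\in Q.\tag{3}$$
Define the accumulated error $z_n$, which is a function of $h_n$, and the strategy $f^*$ by
$$z_0=0,\qquad z_{n+1}=z_n+x_{n+1}-y_{z_n},\qquad f^*(h_n)=p_{z_n}.$$
The point $\bar x_n-z_n/n$ is the average of $y_{z_0},\dots,y_{z_{n-1}}$, so it lies in $S$. Therefore
$$\rho(\bar x_n)\le D|z_n|/n.\tag{4}$$
From now on, fix $g\in F_2$ and take expectations under $\mathbb P_{f^*,g}$.

(II) *For all $\lambda>0$ and $n\geq 0$, $\ \mathbb E\cosh(\lambda|z_n|)\le e^{n\lambda^2/2}$.*

Let $\ell=|z_n|$ and $\xi=\langle z_n,x_{n+1}-y_{z_n}\rangle/\ell$, with $\xi=0$ if $\ell=0$. Both $x_{n+1}$ and $y_{z_n}$ lie in $\operatorname{co}(X)$, so $|x_{n+1}-y_{z_n}|\le1$. Hence $-1\le\xi\le1$ and
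$$|z_{n+1}|^2\le\ell^2+2\ell\xi+1=\frac{1+\xi}2(\ell+1)^2+\frac{1-\xi}2(\ell-1)^2.$$
By (2) and the addition formula for $\cosh$,
$$\cosh(\lambda|z_{n+1}|)\le\cosh(\lambda\ell)\cosh\lambda+\xi\sinh(\lambda\ell)\sinh\lambda.$$
By (1) and (3), $\mathbb E[\xi\mid h_n]\le0$. Since $\cosh\lambda\le e^{\lambda^2/2}$, it follows that
$$\mathbb E\cosh(\lambda|z_{n+1}|)\le e^{\lambda^2/2}\,\mathbb E\cosh(\lambda|z_n|).$$
The claim follows by induction from $z_0=0$.

(III) *Passage to weighted averages.*

Let $a_n=w_n-w_{n+1}\ge0$, so that $w_k=\sum_{n\ge k}a_n$. Exchanging the order of absolutely convergent sums gives
$$\sum_na_n=w_1,\qquad\sum_nna_n=1,\qquad\bar x(w)=\sum_nna_n\,\bar x_n.$$
Put $Y=\rho(\bar x(w))/(D\sqrt{w_1})$. By the convexity of $\rho^2$ and (4),
$$Y^2\le\frac1{D^2w_1}\sum_nna_n\,\rho(\bar x_n)^2\le\sum_n\frac{a_n}{w_1}\cdot\frac{|z_n|^2}n.$$
The coefficients $a_n/w_1$ sum to 1. Applying (2), and then (II) with $\lambda/\sqrt n$ in place of $\lambda$, we get
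$$\mathbb E\cosh(\lambda Y)\le\sum_n\frac{a_n}{w_1}\,\mathbb E\cosh\Big(\frac{\lambda|z_n|}{\sqrt n}\Big)\le e^{\lambda^2/2}\qquad\text{for all }\lambda>0.$$
Markov's inequality now yields
$$\mathbb P_{f^*,g}(Y\ge\lambda)\le\frac{e^{\lambda^2/2}}{\cosh(\lambda^2)}<2e^{-\lambda^2/2}.$$
Take $\lambda=\varepsilon/(D\sqrt{w_1})$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Proof that condition 1 implies conditions 2–5

Let $f^*$ be given by Lemma 1 and let $\varepsilon>0$. Write $\mathbb P=\mathbb P_{f^*,g}$, where $g\in F_2$ is arbitrary. None of the choices below depends on $g$.

(I) *Approachability.* By Lemma 1, the probability in Definition 1 is at most $\sum_{t\ge T}2e^{-t\varepsilon^2/(2D^2)}$. This is less than $\varepsilon$ for large $T$.

(II) *Approachability with discounting.* By Lemma 1 with $w_1=1-\delta$, there is $\delta^*\in(0,1)$ such that $\mathbb P(\rho(\bar x_{\delta,\infty})\ge\varepsilon/2)<\varepsilon$ for all $\delta\in[\delta^*,1)$. Given such a $\delta$, choose $T$ with $D\delta^T\le\varepsilon/2$.

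For finite $t$, we have $\bar x_{\delta,\infty}=(1-\delta^t)\bar x_{\delta,t}+\delta^tx'$ for some $x'\in\operatorname{co}(X)$, so $\|\bar x_{\delta,t}-\bar x_{\delta,\infty}\|\le D\delta^t$. The event in Definition 2 is therefore contained in $\{\rho(\bar x_{\delta,\infty})\ge\varepsilon/2\}$.

(III) *Securability.* Since $(1-\delta)/(1-\delta^t)\le2b(\delta,t)$, Lemma 1 gives, with $d=1/(4D^2)$,
$$\mathbb P\big(\rho(\bar x_{\delta,t})\ge\varepsilon\big)<2e^{-d\varepsilon^2/b(\delta,t)}.\tag{5}$$

(IV) *$(\delta,t)$-approachability.* Keep this $d$, and take $c=1$ and $M=D+3$. With $\theta=e^{-d\varepsilon^4/b(\delta,t)}\in(0,1)$, the bound in Definition 3 is
$$\beta=\Big(\frac M\varepsilon-\varepsilon\Big)\theta+\varepsilon=\theta\,\frac M\varepsilon+(1-\theta)\,\varepsilon.$$

- If $\varepsilon\le1$, then $\beta\ge2\theta\ge2e^{-d\varepsilon^2/b(\delta,t)}$, and (5) applies.
- If $1<\varepsilon\le D$, then $M/\varepsilon$ and $\varepsilon$ both exceed 1, so $\beta>1$.
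- If $\varepsilon>D$, then $\beta>0$ and the event is empty. Indeed, $S$ meets $\operatorname{co}(X)$, so $\rho\le D$ on $\operatorname{co}(X)$.

All four steps use the same strategy $f^*$, as the last sentence of the theorem requires.

#### A.2.2 Proof that each of conditions 2–5 implies condition 1

Fix $q\in Q$ and $\varepsilon\in(0,1/2)$, and let $g\equiv q$. Each of conditions 2–5 provides $f\in F_1$ and a weight sequence $w$ such that
$$\mathbb P_{f,g}\big(\rho(\bar x(w))\ge\varepsilon\big)<2\varepsilon.$$
For condition 2, use $\bar x_T$, and for condition 3, use $\bar x_{\delta^*,\infty}$. For conditions 4 and 5, use $\bar x_{\delta,t}$ with $b(\delta,t)$ sufficiently small, which is possible because $\lim_{\delta\to1}\lim_{t\to\infty}b(\delta,t)=0$.

In particular $S\ne\emptyset$, so $L=\max_{x\in\operatorname{co}(X)}\rho(x)$ is finite. By (1), each $\mathbb E x_k$ lies in the compact convex set $T(q)$, and hence so does $\mathbb E\,\bar x(w)$. Jensen's inequality gives
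$$\min_{x\in T(q)}\rho(x)\le\rho\big(\mathbb E\,\bar x(w)\big)\le\mathbb E\,\rho(\bar x(w))\le\varepsilon+2\varepsilon L.$$
As $\varepsilon$ can be arbitrarily small, $\rho$ vanishes at some point of $T(q)$. That point belongs to $S$, because $S$ is closed. ∎
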